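# Basis Paths That Do Not Amplify Noise: A Depth-Independent $\mathcal G$-Space for ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to positive scaling and some fixed signs, a ReLU network with $m$ weights and $H$ hidden nodes is described by the values of $m-H$ basis paths. These values are the coordinates of $\mathcal G$-space. Every other path value is a monomial in them, and for the skeleton basis used by $\mathcal G$-SGD the exponents grow with the depth $L$. Small errors in the coordinates are therefore amplified by a factor of order $L$. This raises a question: *is the amplification caused by depth, or only by the choice of basis?* First, we prove that every fully connected network, of any depth and widths, has a basis in which all exponent vectors have Euclidean norm at most an absolute constant. Independent errors then do not accumulate with depth. Second, we show that fractional exponents are necessary for this, and that even denominators lose the signs of the paths. Our basis uses only iterated cube roots and is an exact coordinate system. Finally, we determine the smallest amplification of adversarial errors for every fully connected architecture, up to an absolute factor. At width $h\ge2$ it is $\Theta(\min\{L,h\sqrt L\})$. A step of $\mathcal G$-SGD in the new basis needs $O(m\log m)$ operations beyond back-propagation.

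## 1 Introduction

Rescaling the incoming and outgoing weights of a hidden ReLU node by reciprocal positive factors does not change the network function. Meng et al. (2019) removed this redundancy by working with path values, the products of the weights along input–output paths. They showed that the path vectors span a space of dimension $m-H$, selected a basis by their skeleton method, and ran stochastic gradient descent on the values of the basis paths.

Their definition allows any maximal independent set of paths, and the choice matters. In the skeleton basis, a path value can be a product of $L$ basis values divided by $L-1$ others. Independent relative errors of size $\sigma$ in the basis values can then produce an error of order $L\sigma$. Even errors in the $L$ weights of the path would produce only $\sqrt L\,\sigma$. Since a long path has many factors, some growth with depth seems inevitable. We ask: *how stable can $\mathcal G$-space be made by choosing other basis paths?*

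For independent errors, it turns out that no growth is necessary. We construct the basis in three steps. Firstly, we write each path as a fixed path plus short detours, many of which can be taken simultaneously. Secondly, we combine detours according to linear forms over $\mathbb F_3$, so that each detour is recovered by averaging over many basis paths. This handles a constant fraction of the detours. Thirdly, we merge the remaining detours into these blocks in a way that contracts their error, which closes an induction.

The difficulty is that we may use exactly $m-H$ paths. With a constant factor more, stability follows from general results on volumetric spanners. But the path values then satisfy algebraic relations and are no longer coordinates.

In summary, the optimal amplification of independent errors is $\Theta(1)$ for all fully connected networks, against $\Theta(L)$ for the skeleton basis. For adversarial errors we obtain matching upper and lower bounds for all widths. Our general constant is large, so we also give a simple basis with amplification below $7$ for equal widths and $L=3,12,39,120,\dots$.

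## 2 Backgrounds

### 2.1 Related Works

Basis paths have been used to define capacity and flatness measures (Zheng et al., 2019; Yi et al., 2019). Zhu et al. (2019, 2020) construct bases in more general networks, representing paths by integer additions and removals. Verbockhaven (2026) gives an elementary proof of the rank formula on acyclic graphs. Lebeurrier et al. (2026) improve conditioning by choosing the rescaling of the weights, which does not affect the quantities studied here.

For a general set of vectors of rank $r$, a barycentric spanner (Awerbuch and Kleinberg, 2008) is a basis in which all coefficients are at most $1$ in absolute value. Their Euclidean norm is then at most $\sqrt r$, which is tight for the set $\{e_1,\dots,e_r,-\sum_i e_i\}$. Volumetric spanners achieve Euclidean norm $1$ with $O(r)$ vectors (Hazan and Karnin, 2016), and $3r$ suffice (Bhaskara et al., 2023). Bundala and Seshia (2015) use the largest $\ell_1$ norm of the coefficients to measure how accurately timed program paths predict other paths. They reduce it by adding paths.

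The closest results concern the cube $\{0,1\}^n$. Nevskii (2007) proved that the smallest norm of linear interpolation on the cube has order $\sqrt n$. Dong and Rudelson (2022) constructed $\pm1$ matrices of bounded condition number in every dimension, which gives affine bases of the cube with bounded Euclidean coefficients. Our results differ in two ways: 1) they cover arbitrary products of simplices and the path sets of networks; 2) our bases have odd index, which is needed to recover signs.

We borrow several ideas. The detour identity is an anchored decomposition (Kuo et al., 2010). Our blocks adapt orthogonal arrays built from linear forms (Hedayat et al., 1999) and the frequency tilings of wavelet packets (Coifman and Wickerhauser, 1992). The lower bound uses a trace form of the averaging argument for minimal projections (Rudin, 1962), and a moment estimate of the kind in Johnson and Schechtman (1989).

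### 2.2 ReLU Neural Networks and Basis Paths

Let $N_w$ be a multi-layer perceptron (MLP) with widths $h_0,\dots,h_L$, ReLU hidden nodes, linear outputs and no biases. It has $m=\sum_{l=1}^L h_{l-1}h_l$ weights, all assumed nonzero, and $H=\sum_{l=1}^{L-1}h_l$ hidden nodes. Put $r=m-H$. We say it has *width $h$* if all $h_l=h$.

Number the nodes of layer $l$ from $0$ to $h_l-1$. A path $p=(i_0,\dots,i_L)$ is identified with its edge indicator in $\{0,1\}^m$, and its value is $v_p(w)=\prod_e w_e^{p_e}$. A *basis* $B=(p^1,\dots,p^r)$ is a maximal linearly independent family of paths.

As in Meng et al. (2019), we designate one outgoing edge of each hidden node as *free*, and fix the signs of the free weights. At width $h$, their *skeleton basis* consists of the constant paths $(i,\dots,i)$ and the paths $(i,\dots,i,j,\dots,j)$ with $i\ne j$.

## 3 Stability of $\mathcal G$-Space

We first explain what the exponents of a basis control, and then state how small they can be. All proofs are in the Appendix.

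### 3.1 Exponents and Signs

Every path has a unique expansion $p=\sum_j c_j(p)p^j$ with rational coefficients. Therefore
$$\log|v_p|=\sum_{j=1}^r c_j(p)\log|v_{p^j}|.$$
We call the $c_j(p)$ the *exponents* of $B$.

**Definition 3.1 (amplification).** For $q=1,2$, let $\kappa_q(B)=\max_p\|c(p)\|_q$. The basis is *integral* if all exponents lie in $\mathbb Z$, and *ternary* if they lie in $\mathbb Z[1/3]$. It is *faithful* if its values give a bijection from the positive scaling classes, with the fixed free signs, onto $(\mathbb R\setminus\{0\})^r$.

**Proposition 3.2.** *A basis is faithful if and only if all its exponents have odd denominators. In that case $v_p=\prod_j v_{p^j}^{\,c_j(p)}$, with real roots.*

For example, take widths $(2,1,2,1,2)$ and name paths by $(i_0,i_2,i_4)$. The paths $000,110,101,011$ form a basis, and
$$v_{111}^2=v_{110}v_{101}v_{011}/v_{000}.$$
This basis is not faithful. Thus Theorem 3.6 of Meng et al. (2019), which they prove using the skeleton basis, does not extend to all bases when only the free signs are fixed.

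Now multiply each basis value $v_{p^j}(w)$ by $e^{\varepsilon_j}$, and let $w'$ realize the new values with the same signs as $w$. We measure the effect relative to the path norm:
$$\Delta=\frac{\sup_{\|x\|_\infty\le1}\|N_w(x)-N_{w'}(x)\|_1}{\sum_p|v_p(w)|}.$$

**Proposition 3.3.** *We have $\Delta\le e^{\kappa_1\|\varepsilon\|_\infty}-1$ and $\Delta\le e^{\kappa_2\|\varepsilon\|_2}-1$. If the $\varepsilon_j$ are independent, centered and bounded by $\sigma$, then*
$$\mathbb E\Delta\le\big(e^{2\kappa_2^2\sigma^2}-1\big)^{1/2}.$$
*Conversely, for each path $p$ there is a sequence of positive weight vectors along which $\Delta\to|e^{\langle c(p),\varepsilon\rangle}-1|$ for every $\varepsilon$.*

So $\kappa_1$ governs adversarial errors and $\kappa_2$ governs independent errors, such as stochastic rounding.

### 3.2 The Most Stable Bases

Throughout, $C=22000$. We have not optimized this constant.

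**Theorem 3.4.** *Every MLP has a ternary, hence faithful, basis with $\kappa_2\le C$.*

Consequently, a fixed relative precision in the coordinates gives a fixed expected accuracy $\Delta$, whatever the depth and widths. The next theorem shows that roots are necessary. Together with Proposition 3.2, it shows that $3$ is the smallest prime that can serve in the denominators.

**Theorem 3.5.** *At width $h\ge2$, every integral basis has $\kappa_1>L/8$ and $\kappa_2>\sqrt{L/8}$.*

For adversarial errors, put $n_l=h_{l-1}h_l-1$ and
$$\lambda=\min_{I\subseteq\{1,\dots,L\}}\Big(|I|+\Big(\sum_{l\notin I}n_l\Big)^{1/2}\Big).$$

**Theorem 3.6.** *For every MLP, every basis has $\kappa_1\ge(1+\lambda)/25$, and some ternary basis has $\kappa_1\le C(1+\lambda)$.*

At width $h$ the expression being minimized is concave in $|I|$, so $\lambda=\min\{L,\sqrt{L(h^2-1)}\}$.

**Corollary 3.7.** *At width $h\ge2$, the smallest possible $\kappa_1$ is $\Theta(\min\{L,h\sqrt L\})$.*

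Theorem 3.4 extends to biases, viewed as edges from extra input nodes, and to weighted skip connections. The *span* of a skip edge from layer $l$ to layer $l'$ is $l'-l\ge2$.

**Theorem 3.8.** *Add to an MLP any biases, and any skip edges whose spans lie in $J$ of the intervals $[2^t,2^{t+1})$. The resulting network has a ternary basis with $\kappa_2\le C(1+J)$.*

The bound is constant for skip connections of bounded span, and $O(\log L)$ for arbitrary ones.

## 4 Algorithm: Constructing the Basis

The construction has three parts, which we call the Detour, Packet and Merging methods.

### 4.1 Detour Method

Let $o=(0,\dots,0)$. For $i\ne0$, let $o+d_{l,i}$ be the path with index $i$ in layer $l$ and index $0$ elsewhere. For $i,j\ne0$, let $o+d_{l,i,j}$ be the path with indices $i,j$ in layers $l-1,l$ and index $0$ elsewhere. We call these vectors $d$ the node and edge *detours*. Their number is
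$$\sum_{l=0}^L(h_l-1)+\sum_{l=1}^L(h_{l-1}-1)(h_l-1)=r-1.$$

**Lemma 4.1.** *For a path $p=(i_0,\dots,i_L)$, let $\nu_l\in\{0,1,2\}$ count the layers adjacent to $l$ in which $p$ has a nonzero index. Then*
$$p=o+\sum_{l:\ i_{l-1}\ne0,\ i_l\ne0}d_{l,i_{l-1},i_l}+\sum_{l:\ i_l\ne0}(1-\nu_l)\,d_{l,i_l}.\tag{1}$$

Group the detours of one type and one value of $l$ into a *slot*. Give the edge slots three colors according to $l\bmod3$, and the node slots two further colors according to $l\bmod2$. Detours from different slots of one color change disjoint stretches of $o$. Adding them simultaneously to $o$ therefore gives a path. This leads to the following abstraction.

**Definition 4.2 (design).** A *slot system* is a finite set $M$ of *moves*, partitioned into slots. A *run* is a set containing at most one move from each slot, viewed as a vector in $\{0,1\}^M$. A *design* is a family $D$ of $|M|$ runs such that every move is a $\mathbb Z[1/3]$-linear combination of them.

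If $y\in\mathbb R^M$ has coordinates $c_1,\dots,c_{|M|}$ in $D$, put
$$c_0=-\sum_{j\ge1}c_j,\qquad \|y\|_D=\Big(\sum_{j\ge0}c_j^2\Big)^{1/2}.$$
The *norm* of $D$ is the maximum of $\|y\|_D$ over all runs $y$.

The extra coordinate $c_0$ accounts for the use of $o$. The single moves form the *trivial design*, whose norm is at most one plus the number of slots.

**Theorem 4.3.** *Every slot system has a design of norm at most $C_1=2700$.*

In statistical terms, a factorial experiment with any numbers of levels has a saturated main-effect plan whose prediction variance is everywhere at most an absolute constant times the noise variance.

### 4.2 Packet Method

Let $s_k=(3^k-1)/2$. In $\mathbb F_3^k$, let $V_t$ be the span of the first $t$ unit vectors, and let $\pi_t$ return the first $t$ coordinates. Fix $0\le a<k$.

1. *Tile the cosets.* Select one coset from each pair $\pm(\xi+V_a)$ with $\xi\notin V_a$. Partition the selected cosets into tiles $\xi_i+V_{t_i}$ with $t_i\le a$.
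2. *Name the moves.* Take a head slot with $s_a$ moves, named by the pairs $\pm z$ with $z\in\mathbb F_3^a\setminus\{0\}$. For each tile, take another slot with $3^{t_i}$ moves, named by $z\in\mathbb F_3^{t_i}$. There are $s_k$ moves in total.
3. *Form the runs.* For $u\in\mathbb F_3^k$, the run $y(u)$ contains the head move $\pm\pi_a(u)$ unless $\pi_a(u)=0$. In slot $i$, it contains the move $(\xi_i\cdot u)\pi_{t_i}(u)$ unless $\xi_i\cdot u=0$.

Since $y(0)=0$ and $y(-u)=y(u)$, this gives $s_k$ runs indexed by the nonzero pairs $\pm u$.

**Lemma 4.4.** *These runs form a design of norm at most $6$. Moreover, whenever $1\le s_k\le\lceil|M|/3\rceil$, a slot system $M$ contains $s_k$ moves that have a design of norm at most $6$.*

We call such a subset a *packet*. Since $s_{k+1}=3s_k+1$, the largest packet supplied by the lemma contains at least $|M|/9$ moves.

### 4.3 Merging Method

Removing packets repeatedly would give a norm logarithmic in $|M|$. We instead stop after a fixed number of packets and contract the contribution of the remainder.

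Let $\xi_1,\dots,\xi_{13}$ represent the nonzero pairs $\pm\xi$ in $\mathbb F_3^3$. Given runs $z,x_1,\dots,x_{13}$ on disjoint sets of slots, form the $13$ runs
$$\tilde y(u)=z+\sum_{t:\ \xi_t\cdot u\ne0}x_t,\qquad \pm u\ne0.\tag{2}$$
Then
$$x_t=\frac19\Big(\sum_{\pm u:\ \xi_t\cdot u\ne0}\tilde y(u)\;-\;2\sum_{\pm u\ne0:\ \xi_t\cdot u=0}\tilde y(u)\;-\;z\Big).\tag{3}$$
Indeed, the two sums have $9$ and $4$ terms, and any other $x_{t'}$ occurs in $6$ and $3$ of them, respectively. The coefficients in (3) sum to zero and have Euclidean norm $\sqrt{26}/9$.

> **Algorithm 1: Design($M$)**
>
> 1. Sort the nonempty slots by size, $b_1\ge b_2\ge\cdots$. If there are at most $25$, return the trivial design.
> 2. Put $b=\sum_{i\ge26}b_i$, and let $s$ be the largest $s_k\le\lceil b/78\rceil$. Deal the slots cyclically into groups $1,\dots,26$. Remove a packet $Z_g$ of size $s$ from each group $g$.
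> 3. Remove the remaining moves of the first $25$ slots and give them the trivial design.
> 4. Remove $47$ further packets, each the largest supplied by Lemma 4.4, stopping if no moves remain. Call the remainder $R$.
> 5. Let $R_1$ be the part of $R$ in groups $14,\dots,26$, and $R_2$ the part in groups $1,\dots,13$. Construct their designs recursively.
> 6. For $j=1,\dots,s$, let $x_1,\dots,x_{12},z$ be the $j$-th runs of the designs of $Z_1,\dots,Z_{13}$. Keep $z$. If $j\le|R_1|$, let $x_{13}$ be the $j$-th run of the design of $R_1$, and replace $x_1,\dots,x_{13}$ by the runs (2). Otherwise replace $x_t$ by $z+x_t$ for $t\le12$.
> 7. Treat $Z_{14},\dots,Z_{26}$ and $R_2$ in the same way. Return all the runs.

The basis of Theorem 3.4 consists of $o$ and the paths $o+y$, where $y$ ranges over the designs of the five colors. Its structure permits fast computation.

**Theorem 4.5.** *In this basis, the inverse-chain-rule and weight-allocation steps of $\mathcal G$-SGD take $O(m\log m)$ arithmetic operations, including logarithms and exponentials.*

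## 5 Comparison with the Skeleton Method

At width $h\ge2$, the alternating path $(0,1,0,1,\dots)$ is the sum of the $L$ skeleton basis paths that switch index along its edges, minus the $L-1$ constant paths through its hidden nodes. Only two constant paths occur, so
$$\kappa_2^2\ge L+(L-1)^2/2>L^2/2.$$
The analogous expansion holds for every path, which gives $\kappa_1=2L-1$. By Corollary 3.7, the skeleton basis is within a constant of optimal for adversarial errors exactly when $L=O(h^2)$. For independent errors it loses a factor of order $L$ at every width.

At certain depths no merging is needed, and one basis has the optimal order for both kinds of error.

**Proposition 5.1.** *At width $h\ge2$ and depth $L=3s_k$ with $k\ge1$, there is a ternary basis with $\kappa_2<7$ and $\kappa_1\le\min\{4L+3,\,7h\sqrt L\}$.*

| Basis at width $h\ge2$ | $\kappa_2$ | $\kappa_1$ |
|---|---|---|
| Skeleton | $>L/\sqrt2$ | $2L-1$ |
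| Any integral basis | $>\sqrt{L/8}$ | $>L/8$ |
| Any basis | $\ge1$ | $\Omega(\min\{L,h\sqrt L\})$ |
| Proposition 5.1 | $<7$ | $\le\min\{4L+3,7h\sqrt L\}$ |

For example, at depth $120$ the value of $\kappa_2$ falls from above $84$ to below $7$.

## 6 Conclusion

Basis paths can be chosen so that independent errors in $\mathcal G$-space do not accumulate with depth, and iterated cube roots suffice to do so without losing signs. For adversarial errors, the optimal amplification changes from $L$ to $h\sqrt L$ near depth $h^2$. These results concern the stability of the coordinates. We have run no experiments and make no claim about training accuracy. It remains open whether $\kappa_2$ can be bounded on all acyclic graphs, or under weight sharing.

# Appendix: Proofs of Theoretical Results

## A Exponents and Signs

### A.1 Proof of Proposition 3.2

The argument also covers the networks of Theorem 3.8. We first show that restriction to the $r$ non-free edges maps the lattice generated by the paths isomorphically onto $\mathbb Z^r$.

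Every vector in the span of the paths has equal inflow and outflow at each hidden node. Its free entries are therefore determined, layer by layer, by its other entries. This proves injectivity.

For a non-free edge $e$, take a path through $e$ that uses only free edges afterwards. Its restriction is the unit vector of $e$ plus unit vectors of earlier edges. Induction on the layer proves surjectivity. In particular, we recover the known rank $r=m-H$.

Let $A_B$ be the $r\times r$ matrix whose columns are the restricted basis paths. Since the restricted paths generate $\mathbb Z^r$, all exponents have odd denominators if and only if all entries of $A_B^{-1}$ do. This holds if and only if $\det A_B$ is odd.

By rescaling from the last hidden layer to the first, each class has a unique representative whose free weights have modulus $1$. The map from its other weights to the basis values acts as $A_B^T$ on logarithms of moduli. On signs it acts as $A_B^T\bmod2$, plus a constant. It is thus bijective exactly when $\det A_B$ is odd.

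Finally, multiply $p=\sum_jc_j(p)p^j$ by an odd common denominator, evaluate the path values, and take the unique real root. ∎

### A.2 Proof of Proposition 3.3

The vector $w'$ exists because $A_B$ is invertible. It satisfies $v_p(w')=e^{X_p}v_p(w)$ with $X_p=\langle c(p),\varepsilon\rangle$. Gonon et al. (2025) prove that, if $w_ew'_e\ge0$ for all $e$, then
$$\|N_w(x)-N_{w'}(x)\|_1\le\max\{\|x\|_\infty,1\}\sum_p|v_p(w)-v_p(w')|.$$
Hence $\Delta$ is at most the average of $|e^{X_p}-1|$ with weights proportional to $|v_p(w)|$. The deterministic bounds follow from Hölder's inequality.

In the random case, Jensen's inequality gives $\mathbb Ee^{X_p}\ge1$, and Hoeffding's lemma gives $\mathbb Ee^{2X_p}\le e^{2\kappa_2^2\sigma^2}$. Thus $\mathbb E(e^{X_p}-1)^2\le e^{2\kappa_2^2\sigma^2}-1$, and Cauchy–Schwarz applies.

For the converse, put weight $1$ on the edges of $p$ and weight $\tau>0$ elsewhere. As $\tau\to0$, both the upper bound and the relative error at $x=(1,\dots,1)$ tend to $|e^{X_p}-1|$. ∎

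## B Upper Bounds

### B.1 Proof of Lemma 4.1

Write $[i,j]_l$ for the unit vector of the edge from node $i$ in layer $l-1$ to node $j$ in layer $l$. Directly from the definitions,
$$d_{l,i,j}-d_{l-1,i}-d_{l,j}=[i,j]_l-[i,0]_l-[0,j]_l+[0,0]_l.$$
The vector $o+\sum_{i_l\ne0}d_{l,i_l}$ agrees with $p$ on each edge layer, except where both $i_{l-1}$ and $i_l$ are nonzero. There, the missing correction is the displayed vector with $(i,j)=(i_{l-1},i_l)$. Adding these corrections gives (1). ∎

### B.2 Proof of Lemma 4.4

*The design.* Denote the head moves by $e_{\pm z}$ and the other moves by $e_{i,z}$. Define functions on $\mathbb F_3^k$ by
$$\phi_{i,z}(u)=3^{t_i+1-k}\,\mathbf 1[\pi_{t_i}u=z]\,\big(\mathbf 1[\xi_i\cdot u=1]-\mathbf 1[\xi_i\cdot u=0]\big),$$
$$\psi_z(u)=3^{a-k}\,\mathbf 1[\pi_au=z].$$
Since $\xi_i\notin V_a$, each $\phi_{i,z}$ is the difference of the uniform probability vectors on two parallel affine subspaces. Hence
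$$\|\phi_{i,z}\|_2^2=2\cdot3^{t_i+1-k},\qquad \sum_i2\cdot3^{t_i+1-k}=3^{1-k}(3^k-3^a)\le3.\tag{4}$$

We claim that $\phi_{i,z}$ is orthogonal to every function of $\pi_au$, and to every function of $(\pi_{t_j}u,\ \xi_j\cdot u)$ with $j\ne i$.

For the second assertion, put $t=\max\{t_i,t_j\}$. We have $\xi_i\notin V_t$. Also $\xi_i\notin\xi_j+V_t$, since otherwise one of the two tiles would contain the other. Finally $\xi_i\notin-\xi_j+V_t$, since we selected only one coset from each opposite pair. So there is a vector $\delta$ with $\pi_t\delta=0$, $\xi_j\cdot\delta=0$ and $\xi_i\cdot\delta=1$. Translation by $\delta$ preserves $(\pi_{t_j}u,\ \xi_j\cdot u)$ and carries the negative support of $\phi_{i,z}$ onto its positive support. For the first assertion, use a $\delta$ with $\pi_a\delta=0$ and $\xi_i\cdot\delta=1$. This proves the claim.

By the claim, all slots other than $i$ cancel in the sum
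$$\sum_u\phi_{i,z}(u)\,y(u)=e_{i,z}.\tag{5}$$
Given $\pi_au$, the value $\xi_i\cdot u$ is uniform on $\mathbb F_3$. Thus, for $z\ne0$,
$$\sum_u\psi_z(u)\,y(u)=e_{\pm z}+\frac13\sum_i\big(e_{i,\pi_{t_i}z}+e_{i,-\pi_{t_i}z}\big).\tag{6}$$
Equations (5) and (6) express every move over $\mathbb Z[1/3]$, so the runs form a design.

They also express any run as $y=\sum_uf(u)y(u)$. Here $f$ is a sum of at most one $\psi_z$ and, for each $i$, a combination of the $\phi_{i,z'}$ whose absolute coefficients total at most $5/3$. These components are mutually orthogonal. By (4),
$$\|f\|_2^2\le1+(5/3)^2\cdot3=28/3,\qquad \sum_uf(u)\in\{0,1\}.$$
The coordinate of $y(\pm u)$ is $f(u)+f(-u)$, and $c_0=f(0)-\sum_uf(u)$. Therefore $\|y\|_D\le\sqrt2\,\|f\|_2+1<6$.

*Finding a packet.* Let the nonempty slots have sizes $b_1\ge b_2\ge\cdots$, and let $a$ be the largest integer with $s_a\le b_1$. If $a\ge k$, take $s_k$ moves from the first slot with the trivial design.

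Otherwise put $t_i=\lfloor\log_3b_i\rfloor$ for $i\ge2$. Since $b_1\le3s_a<3^{a+1}$, we have $t_i\le a$. Moreover,
$$s_a+\sum_{i\ge2}3^{t_i}\ge\lceil|M|/3\rceil\ge s_k.$$
Place tiles of sizes $3^{t_2},3^{t_3},\dots$ in the selected cosets, in this nonincreasing order. Before tile $i$ is placed, the uncovered part is a union of cosets of $V_{t_i}$, so the tile fits unless nothing is left. The displayed inequality ensures that all $s_k-s_a$ points are eventually covered. Use $s_a$ moves of the first slot as the head, and $3^{t_i}$ moves of slot $i$ for each tile placed. ∎

### B.3 Proof of Theorem 4.3

We prove by induction on $|M|$ that Algorithm 1 returns a design of norm at most $C_1$. With at most $25$ nonempty slots, the norm is at most $26$. Assume there are more.

*The steps can be carried out.* Set $b_i=0$ beyond the last slot. Each group has at least
$$b_{26}+b_{52}+\cdots\ge b/26$$
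moves. Lemma 4.4 therefore supplies the packets $Z_g$, and $s\ge b/234$. At most $b$ moves remain after step 3. Each packet in step 4 removes at least a ninth of what remains, so
$$|R|\le(8/9)^{47}b<b/234\le s.$$
Thus $R_1$ and $R_2$ are smaller than $M$, and steps 6 and 7 use every run of their designs.

The vectors added together in those steps occupy disjoint sets of slots, so their sums are runs. The number of runs is unchanged. Every old run is a $\mathbb Z[1/3]$-combination of new runs, either by (3) or by $x_t=(z+x_t)-z$. The output $D$ is therefore a design.

*The norm.* Split an arbitrary run into its restrictions to the pieces chosen by the algorithm. Each restriction is a run of its piece.

- The trivial piece has norm at most $26$. The $47$ packets of step 4 and the packets $Z_{13},Z_{26}$ keep their designs, and each contributes at most $6$.
- Consider one of the other $24$ packets. Each of its old runs is a combination of new runs whose coefficients sum to zero and have Euclidean norm at most $\sqrt2$. Different indices $j$ use disjoint sets of new runs. Thus $c_0=0$, and the packet contributes at most $6\sqrt2$.
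- By the same argument, (3) and the induction hypothesis, the restriction to $R_i$ has $c_0=0$ and norm at most $(\sqrt{26}/9)C_1$. The coordinate vectors for $R_1$ and $R_2$ have disjoint supports. Together they contribute at most $(\sqrt{52}/9)C_1$.

By the triangle inequality, the norm of $D$ is at most
$$26+49\cdot6+24\cdot6\sqrt2+\frac{\sqrt{52}}9C_1<524+0.802\,C_1<C_1.\qquad∎$$

### B.4 Proof of Theorem 3.4

Apply Theorem 4.3 to each of the five colors, identifying a run with the sum of its detours. Together with $o$, the paths $o+y$ for the runs $y$ of these designs number $r$. By (1), they generate all paths over $\mathbb Z[1/3]$. They are therefore a ternary basis.

If $y=\sum_jc_jy^j$ in a design $D$, then $y=c_0o+\sum_jc_j(o+y^j)$. Its coefficient vector in the basis has Euclidean norm $\|y\|_D$.

By (1), $p-o$ is a signed sum of seven runs: one for each edge color, and a positive and a negative run for each node color. Hence $\kappa_2\le1+7C_1\le C$. ∎

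### B.5 Proof of the Upper Bound in Theorem 3.6

Let $I$ attain $\lambda$. For each $l\in I$, use the trivial design on edge slot $l$ and on node slots $l-1$ and $l$. These slots contribute at most $6|I|$ to $\|c(p)\|_1$.

Apply Theorem 4.3 to the remaining slots of each color. They contain at most $\sum_{l\notin I}n_l$ detours, because
$$n_l=(h_{l-1}-1)(h_l-1)+(h_{l-1}-1)+(h_l-1).$$
Their contribution to $c(p)$ has Euclidean norm at most $7C_1$ and at most $1+\sum_{l\notin I}n_l$ nonzero entries. By Cauchy–Schwarz,
$$\kappa_1\le1+6|I|+7C_1\Big(1+\sum_{l\notin I}n_l\Big)^{1/2}\le C(1+\lambda).\qquad∎$$

### B.6 Proof of Theorem 3.8

Put $d_{l,0}=0$. For a skip edge $e$ from node $i$ in layer $l$ to node $j$ in layer $l'$, let $o+d_e$ be the path that uses $e$ and has index $0$ before layer $l$ and after layer $l'$.

Let $p$ start in layer $0$, and obtain $\tilde p$ by filling its skipped layers with index $0$. Then
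$$p=\tilde p+\sum_{\text{skip edges }e\in p}(d_e-d_{l,i}-d_{l',j}).$$
Apply (1) to $\tilde p$. Each node detour still has coefficient in $\{-1,0,1\}$, because on each side a node has a skip edge, or a nonzero neighbor in $\tilde p$, or neither.

For integers $t,g$, form a slot from the $d_e$ with span in $[2^t,2^{t+1})$ and starting layer in $[g2^t,(g+1)2^t)$. A path uses at most one edge from such a slot. These edges end by layer $(g+3)2^t-2$, so slots with the same $t$ and the same $g\bmod3$ can be combined with each other. This adds $3J$ colors, and $p-o$ is a signed sum of $7+3J$ runs. Apply Theorem 4.3 to every color.

For the bias of node $i$ in layer $l$, add the basis path $q$ that starts with this bias and has index $0$ after layer $l$. Any path $p$ starting with this bias satisfies
$$p=q+(p'-o)-d_{l,i},$$
where $p'$ replaces the bias edge by the route through nodes of index $0$.

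We have added one path for each new edge, so the spanning family has exactly the rank found in A.1. It is a ternary basis with $\kappa_2\le1+(8+3J)C_1\le C(1+J)$. ∎

### B.7 Proof of Proposition 5.1

Use the trivial design on node slot $0$. Color the other node slots, and separately the edge slots, by $l\bmod3$. Each of the six colors has $s_k$ slots of equal size. Number the moves in each slot. Within each color, apply the Packet method with $a=0$ to the $s_k$ moves bearing the same number. This gives a ternary basis as in B.4.

Suppose the moves of one packet have coefficients $\alpha_i$ in (1). By (4), (5) and orthogonality, the resulting coefficients on basis paths other than $o$ have squared norm at most $4\cdot3^{1-k}\sum_i\alpha_i^2$. The contribution to the coefficient of $o$ is $-3^{1-k}\sum_i\alpha_i$.

Outside node slot $0$, equation (1) has at most $2L<3^{k+1}$ nonzero coefficients, all equal to $\pm1$. Including slot $0$, the coefficients on basis paths other than $o$ thus have squared norm less than $37$.

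Consider the maximal intervals of layers on which $i_l\ne0$. The detour coefficients in (1) sum to the number of these intervals. The coefficient $\alpha_0$ in slot $0$ is $1$ if $\{0\}$ is such an interval, and $0$ otherwise. The number $S$ of the other intervals is at most $(L+1)/2=(3^{k+1}-1)/4$. The coefficient of $o$ is therefore
$$1-\alpha_0-3^{1-k}S\in(-9/4,\,1].$$
Hence $\kappa_2^2<37+81/16<49$, and $\kappa_1\le7\sqrt r\le7h\sqrt L$.

Finally, $\|\phi_{i,z}\|_1=2$, and (1) contains at most $2L+1$ detours. This gives $\kappa_1\le4L+3$. ∎

## C Lower Bounds

### C.1 Proof of Theorem 3.5

For an integer $k\ge1$, the number of vectors in $\mathbb Z^r$ with $\ell_1$ norm at most $k$ is at most
$$2^k\binom{r+k}{k}\le\big(2e(1+r/k)\big)^k.$$
The last expression increases with $k$. Suppose an integral basis has $\kappa_1\le L/8$. Since $p\mapsto c(p)$ is injective and $r\le Lh^2$,
$$h^{L+1}\le\big(2e(1+8h^2)\big)^{L/8}<h^L.$$
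The second inequality holds because $2e(1+8h^2)<h^8$ for $h\ge2$. This is a contradiction. The bound on $\kappa_2$ follows from $\|c\|_2^2\ge\|c\|_1$ for integer vectors. ∎

### C.2 Proof of the Lower Bound in Theorem 3.6

*A bound valid for all bases.* Give the set of paths the uniform measure. Let $W$ be the space of linear functions of the path vector. It consists of the sums of functions of two consecutive node indices.

For paths $p=(i_l)$ and $q=(i'_l)$, put $\eta_l=h_l\mathbf 1[i_l=i'_l]-1$. The space $W$ is the orthogonal sum of the constants, the centered functions of one index, and the tensor products of centered functions of two consecutive indices. Its reproducing kernel is therefore
$$\Gamma(p,q)=1+\sum_{l=0}^L\eta_l+\sum_{l=1}^L\eta_{l-1}\eta_l.$$

Define $(TF)(q)=\mathbb E_p[\operatorname{sgn}\Gamma(p,q)\,F(p)]$. The kernel of $T$ depends only on the indicators $\mathbf 1[i_l=i'_l]$, so it is a linear combination of their products. Each such product is a multiple of the kernel of a conditional expectation given some of the indices. These conditional expectations preserve $W$, and hence so does $T$.

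In an orthonormal basis of $W$, the trace of $T|_W$ equals $\mathbb E_{p,q}|\Gamma(p,q)|$. The functions $c_1,\dots,c_r$ also form a basis of $W$, dual to evaluation at $p^1,\dots,p^r$. Computing the trace in that basis gives
$$\mathbb E|\Gamma|=\sum_j(Tc_j)(p^j)\le\mathbb E_p\|c(p)\|_1\le\kappa_1.\tag{7}$$

*Reduction to independent terms.* We may assume $\lambda>0$. For $J\subseteq\{1,\dots,L\}$, define $\lambda(J)$ like $\lambda$, using only the indices in $J$. This quantity is subadditive over disjoint sets. So some residue class $J$ modulo $3$ has $\lambda(J)\ge2\mu$, where $\mu=\lambda/6$.

For independent uniform $p,q$, the $\eta_l$ are independent and centered. Let $J'\subseteq J$, and condition on $\eta_{l-1},\eta_l$ for $l\in J'$. The conditional expectation of $\Gamma$ is $1+X$, where
$$X=\sum_{l\in J'}Y_l,\qquad Y_l=(1+\eta_{l-1})(1+\eta_l)-1.$$
The $Y_l$ are independent. Each equals $n_l$ with probability $1/(n_l+1)$ and $-1$ otherwise. It has mean $0$ and variance $n_l$, and $|Y_l|\le n_l$ almost surely. By (7) and Jensen's inequality, $\kappa_1\ge\mathbb E|X|-1$.

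*Two cases.* Let $I=\{l\in J:n_l>\mu\}$. Since $\lambda(J)\ge2\mu$, either $|I|\ge\mu$ or $\sum_{l\in J\setminus I}n_l\ge\mu^2$.

In the first case, take $J'\subseteq I$ of size $k=\lceil\mu\rceil$. Each $l\in J'$ has $n_l\ge k$, so $X=-k$ with probability at least $(k/(k+1))^k\ge1/e$. As $X$ is centered, $\mathbb E|X|\ge2k/e\ge\mu/2$.

In the second case, take $J'=J\setminus I$, and put $\sigma^2=\mathbb EX^2\ge\mu^2$. Then $\mathbb EX^4\le3\sigma^4+\mu^2\sigma^2\le4\sigma^4$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac\sigma2\ge\frac\mu2.$$

In both cases $\kappa_1\ge\lambda/12-1$. Since also $\kappa_1\ge1$, we obtain $25\kappa_1\ge(\lambda-12)+13=\lambda+1$. ∎

## D Computational Cost

### D.1 Proof of Theorem 4.5

We first show how to compute the basis coordinates $c(g)$ of a vector $g$ in the span of the paths.

The coefficient of $o$ in the detour expansion of $g$ is the sum of its first-layer entries. The coefficient of an edge detour is the entry of $g$ on that edge. The coefficient of a node detour is the flow of $g$ through the node, minus the coefficients of the edge detours containing that node. These linear formulas hold for paths by (1), hence for $g$. They take $O(m)$ operations.

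For a packet, (5) and (6) express the required function $f$ as a combination of the $\psi_z$ and $\phi_{i,z}$. The corrections in (6) require the sums of the head coefficients over the fibers of each $\pi_t$, which take $O(3^a)$ operations in total. The part of $f$ belonging to slot $i$ depends on $t_i+1$ independent linear forms. Its Fourier coefficients are thus obtained by a transform of size $3^{t_i+1}$, and those of the head part by a transform of size $3^a$. Adding them and applying one inverse fast Fourier transform on $\mathbb F_3^k$ gives $f$ in $O(k3^k)$ operations.

The merging steps take linear time. The recursive calls involve at most $s\le|M|/26$ moves in total. So $c(g)$ is computed in $O(m\log m)$ operations.

For the inverse chain rule, let $\ell$ be the loss and put $g_e=w_e\,\partial\ell/\partial w_e$. The chain rule reads
$$g=\sum_jv_{p^j}\frac{\partial\ell}{\partial v_{p^j}}\,p^j,$$
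so $\partial\ell/\partial v_{p^j}=c_j(g)/v_{p^j}$.

For weight allocation, the free weights stay fixed. The logarithms of the absolute weight ratios are obtained by applying $A_B^{-T}$ to the logarithms of the absolute path ratios. To apply $A_B^{-1}$, restore the free entries by flow conservation and compute $c(g)$. This is a linear straight-line computation, so its transpose has the same order of cost, by reverse-mode differentiation.

The signs solve the same system modulo $2$. All constants in the computation lie in $\mathbb Z[1/3,\omega]$, where $\omega$ is a primitive cube root of unity. This ring maps to $\mathbb F_4$, so running the same computation over $\mathbb F_4$ gives the signs. ∎
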